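# The price of a group in sorted ℓ₁-norm index clones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sorted ℓ₁ Penalized Estimator (SLOPE) builds index clones in which many assets share a weight. We ask how much a clone with $m$ distinct weights can fit when the entire strictly decreasing penalty sequence is chosen after seeing the data. The setting has $K$ assets, a budget constraint, and long-only or box constraints. For every return matrix and Gaussian benchmark noise of variance $\sigma^2$, such a clone overfits by at most $4(m-1)\sigma^2\log K$, up to a tail term and a doubly logarithmic term per group. The constant 4 is sharp for every fixed $m$. For known $\sigma$, a criterion that counts groups therefore satisfies an oracle inequality over all sequences at once. The same mechanism limits replication. If the index weights are Gaussian perturbations of equal weights, and returns are well conditioned apart from a few factors, SLOPE needs order $K$ groups to halve the idiosyncratic tracking error. For equicorrelated returns we find the exact asymptotic frontier between groups and tracking error.

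*Keywords:* Index tracking; Regularization; SLOPE; Model selection

## 1. Introduction

A passive manager wants a portfolio that follows a benchmark and is simple to describe. Kremer *et al.* (2022) pursue both aims with SLOPE (Bogdan *et al.* 2015), which, like its predecessor OSCAR (Bondell and Reich 2008), gives identical weights to whole groups of assets. Without portfolio constraints, they show that the number of distinct non-zero magnitudes of a unique solution is at most the rank of the return matrix. They also show that groups are separated by gaps in partial correlation with the benchmark. They tune one scale parameter by counting active positions, and suggest trying other penalty sequences.

The rank bound limits how *many* groups there can be. We ask what can be done with *few*, if every sequence is allowed. The answer is not obvious, because there are roughly $m^K$ ways to sort $K$ assets into $m$ groups. With orthonormal returns and small noise, a well-chosen portfolio with just two weights absorbs a fraction $2/\pi$ of the noise spanned by the assets. Moreover, the penalty sequence has $K$ free entries.

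For a fixed sequence, the number of groups measures the degrees of freedom of SLOPE (Minami 2020). Tuning breaks this accounting (Tibshirani and Rosset 2019). Bellec and Zhang (2021) control the damage for finite families of estimators. Zhang and Bu (2021) optimize the whole sequence numerically, Bu *et al.* (2025) restrict it to two levels, and Feser and Evangelou (2026) take a Bayesian route. Hu and Lu (2022) and Celentano and Montanari (2022) describe the asymptotic limits of SLOPE and of convex penalties for Gaussian designs. Schneider and Tardivel (2022) characterize the attainable patterns. To our knowledge, no earlier result bounds the fit by the number of groups simultaneously over all sequences and for arbitrary returns.

We extend this literature in two ways.

First, under Gaussian noise, we show that each additional group buys at most about $4\sigma^2\log K$ of spurious fit, and that this is attained for every fixed number of groups. The familiar price of a selected regressor is $2\sigma^2\log K$ (Foster and George 1994). A group can cost twice as much because it carries both a weight and a cut-off.

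Second, we prove lower bounds on the number of groups for an index with Gaussian weights. For equicorrelated returns, the best possible sequence needs about $0.131K$ groups to track as well as a naive portfolio with two.

Section 2 presents the model and the price of a group. Section 3 treats the generic index, and section 4 concludes. The study is theoretical, and all proofs are in the appendices.

## 2. Sparse index tracking models

Let $Y\in\mathbb R^T$ contain the benchmark returns and let $R=[R_1,\dots,R_K]$ be the $T\times K$ matrix of asset returns, with $K\ge2$. The feasible set $\mathcal W$ is one of the two used by Kremer *et al.* (2022):
$$\{w:\mathbf 1'w=1,\ w\ge0\}\qquad\text{or}\qquad\{w:\mathbf 1'w=1,\ |w_i|\le1\}.$$
Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ is a universal constant that may change from line to line.

### 2.1. Sorted ℓ₁ penalized estimator

We call $w$ a *clone* if it solves
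$$\min_{w\in\mathcal W}\ \tfrac12\|Y-Rw\|^2+\rho_\lambda(w),\qquad \rho_\lambda(w)=\sum_{i=1}^K\lambda_i|w|_{(i)},\tag{1}$$
for *some* sequence $\lambda_1>\dots>\lambda_K\ge0$. Here $|w|_{(1)}\ge\dots\ge|w|_{(K)}$, and the sequence may depend on $Y$ in any way. A *group* is a maximal set of assets with the same weight, zero included. We write $m(w)$ for the number of groups.

**Proposition 2.1.** *Let $u=R'(Y-Rw)$. Every clone satisfies*
$$w_i>w_j\ \Longrightarrow\ u_i>u_j.\tag{2}$$
*Conversely, every long-only $w\in\mathcal W$ satisfying (2) is a clone. Its sequence can be chosen so that all solutions of (1) have returns $Rw$ and at most $m(w)$ groups.*

The first part is a constrained version of a known fact; see the supplement of Kos and Bogdan (2020) and theorem 2.2 of Kremer *et al.* (2022). It matters here because, once the residual and the group sizes are known, group membership involves no further choice.

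### 2.2. The price of a group

Let $R$ and $\mu\in\mathbb R^T$ be arbitrary and fixed, and suppose that
$$Y=\mu+\nu,\qquad \nu\sim N(0,\sigma^2I_T).$$
We measure overfitting by the in-sample gain over the true mean,
$$G(w)=\|Y-\mu\|^2-\|Y-Rw\|^2 .$$
Put $\bar R=R\mathbf 1/K$, $D=\max_i\|R_i-\bar R\|$ and $\ell=\log(3K+D/\sigma)$.

**Theorem 2.2.** *Let $t\ge0$. With probability at least $1-e^{-t}$, every clone $w$ satisfies the following, with $m=m(w)$ and $L=m\ell+t$:*

*(a)* $\ G(w)\le\sigma^2\{4(m-1)\log K+m\log\ell+C(m+t)\}$;

*(b)* $\ |\nu'(Rw-\mu)|\le C\{\sigma\|Rw-\mu\|\sqrt L+\sigma^2L\}$.

There is no assumption on the rank, the conditioning or the correlations of $R$. The leading constant cannot be improved.

**Theorem 2.3.** *There are return matrices with $K$ columns, $T=\lceil\log^4K\rceil$, $\bar R=0$ and $D=K\sigma$ such that, for $\mu=0$ and every fixed $m\ge2$,*
$$\frac{\sup\{G(w):\ w\text{ is a clone},\ m(w)\le m\}}{\sigma^2\log K}\ \longrightarrow\ 4(m-1)$$
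*in probability as $K\to\infty$. The limit is already attained by long-only clones.*

*Remark 2.1.* Part (a) gives a converse to the rank bound. Suppose the vectors $R_i-\bar R$ have rank $k$ and their span contains $\mu-\bar R$. Least squares under the budget constraint alone then has expected gain $k\sigma^2$. A clone that gains a fixed fraction of this needs at least order $k/(\log K+\log\ell)$ groups.

Part (b) shows that the whole sequence can be tuned in sample.

**Corollary 2.4.** *There is a universal $C_0$ with the following property. Let $0<\varepsilon<1$ and $A=C_0/\varepsilon$. Let $\hat w$ minimize*
$$\|Y-Rw\|^2+A\sigma^2\ell\,m(w)$$
*over any collection $\mathcal C$ of clones, possibly data dependent. With probability at least $1-e^{-t}$,*
$$(1-\varepsilon)\|R\hat w-\mu\|^2\le\inf_{w\in\mathcal C}\big\{(1+\varepsilon)\|Rw-\mu\|^2+2A\sigma^2(\ell\,m(w)+t)\big\}.$$

For a fixed portfolio, $\|Rw-\mu\|^2+T\sigma^2$ is the expected squared tracking error under fresh benchmark noise and the same asset returns. The criterion charges for groups, however many assets they contain.

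## 3. Generic index analysis

### 3.1. Set up

A method that cannot fit noise with few groups cannot fit irregular index weights either. Consider an index that is exactly a portfolio of its constituents:
$$Y=Rw^0,\qquad w^0=\mathbf 1/K+\tau\xi,\tag{3}$$
where $\tau>0$ and $\xi$ is standard Gaussian on $\{v:\mathbf 1'v=0\}$. Let $s_1\ge\dots\ge s_{K-1}=s$ be the singular values of $R$ on this subspace, and assume $s>0$. We call $\tau^2s^2K$ the idiosyncratic tracking error. The investor may use $w^0$ to choose $\lambda$.

### 3.2. Results

**Theorem 3.1.** *Assume (3). Let $0\le S\le K-2$ and $\kappa=s_{S+1}/s$. With probability at least $1-C/K$, every clone with $m$ groups satisfies*
$$\|Y-Rw\|^2\ge\tau^2s^2\Big\{K-C\Big[\sqrt{K\log K}+S\log K+m\log\frac{e\kappa K}{m}\Big]\Big\}.$$

In a model with $S$ hidden factors, i.i.d. Gaussian residual returns and $T\ge2K+S$, the ratio $\kappa$ is bounded with high probability. If also $S=o(K/\log K)$, then clones with $o(K)$ groups leave essentially all of the idiosyncratic tracking error. Halving it takes order $K$ groups.

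When all assets have the same variance and all pairs the same correlation, the $s_i$ coincide and the trade-off is explicit.

**Theorem 3.2.** *Assume (3), $s_1=\dots=s_{K-1}>0$ and $\tau\le1/(2K\sqrt{\log K})$. If $K\to\infty$ and $m/K\to p\in(0,1]$, then in probability*
$$\inf_{w\text{ a clone},\ m(w)\le m}\ \frac{\|Y-Rw\|^2}{\|Y-\bar R\|^2}\ \longrightarrow\ (1-p+p\log p)^2 .$$

The bound on $\tau$ only keeps the index long-only with probability tending to one.

**Table 1.** The limit in theorem 3.2.

| Groups per asset, $p$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| Squared tracking error relative to equal weights | 0.891 | 0.640 | 0.449 | 0.163 | 0.024 |

For comparison, split the assets by the sign of $\xi_i$ and fit two weights by least squares. The relative error tends to $1-2/\pi\approx0.363$, which SLOPE reaches only at $p\approx0.131$.

*Remark 3.1.* By proposition 2.1, this sign split is itself the group structure of a clone, with two nearly equal weights. So SLOPE can find the right groups, but it cannot give them the right weights. For the same reason, theorem 2.2 does not extend to portfolios refitted on SLOPE's groups. Nor does it cover the select-and-rescale strategy SLOPE-SLC of Kremer *et al.* (2022).

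## 4. Conclusion

Under Gaussian noise, the number of groups controls the overfitting of a SLOPE clone for every return matrix, however the strictly decreasing sequence is chosen. The worst-case price is $4\sigma^2\log K$ per additional group. This protects the investor who tunes the sequence, and it prevents her from compressing a generic index into a few baskets without refitting. We have proved sharpness only for fixed $m$. The exact worst-case price when $m$ grows with $K$ remains open.

## References

Bellec, P.C. and Zhang, C.-H., Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.*, 2021, **49**.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E.J., SLOPE – Adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015, **9**.

Bondell, H. and Reich, B., Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 2008, **64**.

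Bu, Z., Klusowski, J.M., Rush, C. and Wu, R., Sharp trade-offs in high-dimensional inference via 2-level SLOPE. arXiv:2507.09110, 2025.

Celentano, M. and Montanari, A., Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Stat.*, 2022, **50**.

Feser, F. and Evangelou, M., Model selection for SLOPE models: A Bayesian perspective. arXiv:2606.08819, 2026.

Foster, D.P. and George, E.I., The risk inflation criterion for multiple regression. *Ann. Stat.*, 1994, **22**.

Hu, H. and Lu, Y.M., SLOPE for sparse linear regression: Asymptotics and optimal regularization. *IEEE Trans. Inf. Theory*, 2022, **68**.

Kos, M. and Bogdan, M., On the asymptotic properties of SLOPE. *Sankhya A*, 2020, **82**.

Kremer, P.J., Brzyski, D., Bogdan, M. and Paterlini, S., Sparse index clones via the sorted ℓ₁-norm. *Quant. Finance*, 2022, **22**, 349–366.

Minami, K., Degrees of freedom in submodular regularization: A computational perspective of Stein's unbiased risk estimate. *J. Multivar. Anal.*, 2020, **175**.

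Schneider, U. and Tardivel, P., The geometry of uniqueness, sparsity and clustering in penalized estimation. *J. Mach. Learn. Res.*, 2022, **23**.

Shtarkov, Y.M., Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987, **23**.

Tibshirani, R.J. and Rosset, S., Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Am. Stat. Assoc.*, 2019, **114**.

Zaslavsky, T., Facing up to arrangements. *Mem. Am. Math. Soc.*, 1975, No. 154.

Zhang, Y. and Bu, Z., Efficient designs of SLOPE penalty sequences in finite dimension. *AISTATS*, 2021.

## Appendices

Subtracting $\bar R$ from $Y$, $\mu$ and every $R_i$ changes neither the residuals on $\mathcal W$ nor the differences $u_i-u_j$. We therefore assume $R\mathbf 1=0$. Let $\Pi$ be the orthogonal projection onto the range $\mathcal R$ of $R$, whose dimension is at most $K-1$. Rescaling $Y$, $R$ and $\lambda$, we take $\sigma=1$ and write $Z=\nu$.

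## Appendix 1. Auxiliary results

Fix $1\le d\le K-1$ and put $\delta_d=\sqrt d/K$. Let $\pi$ range over the ordered partitions of the assets into $d+1$ non-empty blocks. Define
$$\mathcal N_\pi=\{r:\ R_i'r>R_j'r\text{ whenever }i\text{ is in an earlier block than }j\}.$$
By (2), a clone whose groups, in decreasing order of weight, form $\pi$ has its residual in $\mathcal N_\pi$.

### A.1. Counting nearby partitions

**Lemma A.1.** *If $W$ is Gaussian in $\mathbb R^T$ with any mean and covariance at least $I$, then*
$$\sum_\pi P\{\operatorname{dist}(W,\mathcal N_\pi)<\delta_d\}\le(13K/d)^d .$$

*Proof.* We use a standard count (see Zaslavsky 1975). Finitely many hyperplanes cut an open convex set $U$ into at most as many regions as there are subfamilies, the empty one included, that have independent normals and whose intersection meets $U$. This follows by induction: a new hyperplane $H$ adds at most as many regions as the earlier ones cut out in $U\cap H$.

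Apply this in $\mathbb R^T\times\mathbb R^d$ to the $Kd$ hyperplanes $\{(r,\theta):R_i'r=\theta_k\}$ and the set $U=\{r:\|r-W\|<\delta_d\}\times\mathbb R^d$. Suppose $\operatorname{dist}(W,\mathcal N_\pi)<\delta_d$. Choose $r\in\mathcal N_\pi$ in the ball, and place $\theta_1,\dots,\theta_d$ strictly between the values of $R_i'r$ on consecutive blocks, in any of $d!$ orders. This gives $d!$ regions of $U$, each of which determines $\pi$.

An independent subfamily of size $j$ has an intersection whose projection to $\mathbb R^T$ is a subspace $F$ of codimension $c\ge j-d$. The projection of $W$ on $F^\perp$ has density at most $(2\pi)^{-c/2}$. Hence
$$P\{\operatorname{dist}(W,F)<\delta_d\}\le e^{d/2}\,E\,e^{-K^2\operatorname{dist}(W,F)^2/2}\le e^{d/2}K^{-c}\le e^{d/2}K^{d-j}.$$
The sum in the lemma is therefore at most
$$\frac{e^{d/2}K^d}{d!}\sum_j\binom{Kd}{j}K^{-j}\le\frac{(e^{3/2}K)^d}{d!}\le(e^{5/2}K/d)^d.\qquad\blacksquare$$

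### A.2. Changing measure to the residual

For $a,x\in\mathbb R^T$ let $\Delta_a(x)=2Z'(x-a)-\|x-a\|^2$, so that $G(w)=\Delta_\mu(Rw)$. The next argument sums likelihoods, in the spirit of Shtarkov (1987).

**Lemma A.2.** *Fix $a\in\mathbb R^T$ and $\Lambda\in\mathbb R$. For each $\pi$, let $X_\pi\subset\mathcal R$ be a deterministic set covered by $N$ open balls of radius $\delta_d$ with centres in $\mathcal R$. Then*
$$P\{\exists\pi,\ \exists x\in X_\pi:\ Y-x\in\mathcal N_\pi,\ \Delta_a(x)\ge\Lambda\}\le eN(13K/d)^de^{-\Lambda/2}.$$

*Proof.* Fix $\pi$ and a centre $c$, and put $\tilde Z=Z-(c-a)$. Since $\Delta_a(c)=\|Z\|^2-\|\tilde Z\|^2$, the density of $\tilde Z$ is the standard normal density $\varphi$ multiplied by $e^{-\Delta_a(c)/2}$.

Suppose the event occurs with this $\pi$ and with $\|x-c\|<\delta_d$. Then $Y-c=\tilde Z+\mu-a$ is within $\delta_d$ of $\mathcal N_\pi$, and
$$\Delta_a(c)=\Delta_a(x)+\|\tilde Z+c-x\|^2-\|\tilde Z\|^2\ge\Lambda-2\delta_d\|\Pi\tilde Z\|.$$
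The probability of this is at most
$$e^{-\Lambda/2}\int 1\{\operatorname{dist}(z+\mu-a,\mathcal N_\pi)<\delta_d\}\,e^{\delta_d\|\Pi z\|}\varphi(z)\,dz .$$
Now $\delta_d\|\Pi z\|\le\frac12+\|\Pi z\|^2/(2K)$. Also, $e^{\|\Pi z\|^2/(2K)}\varphi(z)$ is the density of $N(0,I+\Pi/(K-1))$ times a constant not exceeding $(1-1/K)^{-(K-1)/2}\le\sqrt e$. The integral is thus at most $eP\{\operatorname{dist}(W,\mathcal N_\pi)<\delta_d\}$, for a Gaussian $W$ that depends on neither $\pi$ nor $c$ and has covariance at least $I$. Sum over $c$ and $\pi$, and apply lemma A.1. ∎

Because $R\mathbf 1=0$, the returns of portfolios constant on the blocks of $\pi$ lie in a subspace of dimension at most $d$. A ball of radius $Q\ge\sqrt d$ in it is covered by $(1+2Q/\delta_d)^d\le(3KQ/\sqrt d)^d$ open balls of radius $\delta_d$. For every fixed $a$ we obtain
$$P\{\exists\text{ clone }w:\ m(w)=d+1,\ \|Rw-a\|\le Q,\ \Delta_a(Rw)\ge\Lambda\}\le e\Big(\frac{39K^2Q}{d^{3/2}}\Big)^{d}e^{-\Lambda/2}.\tag{A1}$$

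## Appendix 2. Proof of theorems

### A.3. Proof of proposition 2.1

Let $w$ be a clone with $w_i>w_j$. The segment from $w$ to the portfolio with these two weights exchanged is feasible. Write
$$\rho_\lambda=\sum_k(\lambda_k-\lambda_{k+1})M_k,$$
where $\lambda_{K+1}=0$ and $M_k$ sums the $k$ largest absolute weights. By convexity and symmetry, no $M_k$ is larger at the midpoint of the segment than at $w$.

Let $a=\max(|w_i|,|w_j|)$ and $k=1+\#\{l\ne i,j:|w_l|\ge a\}\le K-1$. Since $|w_i+w_j|/2<a$, this $M_k$ is strictly smaller at the midpoint. By convexity, $\rho_\lambda$ has a negative derivative at $w$ in the direction $\mathbf e_j-\mathbf e_i$. The loss has derivative $u_i-u_j$ in that direction, so optimality gives $u_i>u_j$.

For the converse, label the assets so that $u$ is non-increasing. By (2), $w$ is non-increasing, and $u$ drops strictly between its groups. Let $b_i$ be the mean index of the group of $i$, minus $i$. For small $\eta>0$ and large $c$, the sequence $\lambda=u+\eta b+c\mathbf 1$ is positive and strictly decreasing. If $v\in\mathcal W$ has decreasing rearrangement $v^\downarrow$, then
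$$\rho_\lambda(v)\ge\lambda'v^\downarrow\ge u'v+\eta\,b'v^\downarrow+c,$$
with equality at $v=w$. The objective at $v$ therefore exceeds that at $w$ by at least $\frac12\|R(v-w)\|^2+\eta\,b'v^\downarrow$. Finally, $b'v^\downarrow\ge0$, with equality only if $v^\downarrow$ is constant on the groups of $w$. ∎

### A.4. Proof of theorem 2.2

Fix $m$, and put $d=m-1$ and $y=t+m+2\le3L$. We use four events, each failing with probability at most $e^{-y}$. Summed over $m$, these probabilities total less than $e^{-t}$.

*Step 1: deterministic anchors.* Let $\eta=1/(K^2(1+D))$. Let $\mathcal V$ consist of the non-increasing vectors in $(\eta\mathbb Z\cap[-1,1])^K$ with at most $m$ distinct values. Then $\log|\mathcal V|\le Cm\ell$. For any vector $v$, let $\mathcal P_v$ be the convex hull of the points $R\tilde v$, where $\tilde v$ ranges over the permutations of $v$. For $v\in\mathcal V$, let $a_v$ be the projection of $\mu$ onto $\mathcal P_v$.

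Given a clone $w$ with $m$ groups, round its entries towards zero and sort them to obtain $v\in\mathcal V$. The Hausdorff distance between $\mathcal P_w$ and $\mathcal P_v$ is at most $K\eta D\le1/K$. Write
$$x=Rw,\quad r=Y-x,\quad a=a_v,\quad h=x-a,\quad b=\|\mu-a\|,\quad\beta=\|x-\mu\|.$$
By (2) and the rearrangement inequality, $x$ maximizes $r'z$ over $z\in\mathcal P_w$. Hence $-r'h\le\|\Pi r\|/K$. The projection property of $a$ gives $(\mu-a)'h\le b/K$. Adding these and using $r=\mu-a+Z-h$, we find
$$\|h\|^2-Z'h\le q:=(2b+\|\Pi Z\|+\|h\|)/K.\tag{A2}$$

*Step 2: three events.* Gaussian tail bounds give the first two:
$$\|\Pi Z\|\le\sqrt K+\sqrt{2y},\qquad |Z'(a_v-\mu)|\le C\|a_v-\mu\|\sqrt L\quad\text{for all }v\in\mathcal V.\tag{A3}$$
For the third, apply (A1) to each $a_v$ with $Q=2KD+K$, which bounds $\|x-a_v\|$. A union bound over $\mathcal V$ shows that all clones with $m$ groups satisfy
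$$2Z'h-\|h\|^2\le CL.\tag{A4}$$
For $m=1$ this is trivial, because $x=a=0$.

*Step 3: part (b).* Since $b\le\beta+\|h\|$ and $K\ge2$, (A3) gives $q\le\beta+\frac32\|h\|+C\sqrt L$. Adding twice (A2) to (A4) gives $\|h\|^2\le CL+2q$, so $\|h\|^2\le C(L+\beta)$. As $L\ge1$, each of $\|h\|$, $b$ and $q$ is at most $C(\sqrt L+\beta)$.

Inequalities (A2) and (A4) also give $-q\le Z'h\le CL+q$. Together with (A3),
$$|Z'(x-\mu)|\le|Z'h|+Cb\sqrt L\le C(\beta\sqrt L+L).$$

*Step 4: part (a).* We may assume $G(w)=2Z'(x-\mu)-\beta^2\ge0$. Part (b) then forces $\beta\le C_1\sqrt L$ for a universal $C_1\ge1$. For $m\ge2$, the fourth event comes from (A1) with $a=\mu$ and $Q=C_1\sqrt L$. On it,
$$G(w)\le2+2y+2d\log\frac{39C_1K^2\sqrt L}{d^{3/2}}\le4d\log K+d\log(L/d)+C(m+t).$$
To finish, note that $d\log(L/d)\le d\log(2\ell+t/d)\le d\log(2\ell)+t$. For $m=1$ the clone is deterministic and $Ee^{G/2}=1$, so the fourth event is simply $G\le2y$. ∎

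### A.5. Proof of theorem 2.3

The upper bound is theorem 2.2(a) with $t=\sqrt{\log K}$. For the lower bound, fix $d=m-1$ and $\eta\in(0,1)$. In this proof constants may depend on $d$ and $\eta$.

*Step 1: the returns.* Let $n$ be the largest integer with $2T(3n+1)\le K$, and put $\omega_j=\sqrt{1+j/n}$ for $0\le j\le3n$. The columns of $R$ are the vectors $\pm K\mathbf e_b/\omega_j$, for all dates $b\le T$ and all $j$, padded with zero columns.

Given positive $\theta_1,\dots,\theta_d$ and $g_1,\dots,g_d$ with $\sum_k g_k\le1$, define
$$F(z)=z+\sum_{k=1}^d\sum_{j=0}^{3n}\frac{g_k}{\omega_j}1\{z>\theta_k\omega_j\},\qquad z\ge0.$$
The range of $F$ omits one interval, which we call a *gap*, at each jump. Suppose no $|Z_b|$ lies in a gap, and write $|Z_b|=F(z_b)$. Put $r_b=\operatorname{sign}(Z_b)z_b$ and
$$w_i=c+K^{-1}\sum_kg_k1\{R_i'r>K\theta_k\},$$
where $c\ge0$ is determined by the budget. Then $(Rw)_b=\operatorname{sign}(Z_b)(F(z_b)-z_b)$, so $Y-Rw=r$. Condition (2) holds, and $w$ is a long-only clone with at most $d+1$ groups. We must make the gaps large while missing every $|Z_b|$.

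*Step 2: candidate parameters.* Let $J_k=[3^k,2\cdot3^k]$. The larger intervals $I_k=[0.9\cdot3^k,2.1\cdot3^k]$ are disjoint. Put
$$p_k=P(|Z_1|\in J_k),\qquad q_k=P(|Z_1|\in I_k),\qquad\varepsilon_k=\frac{(2-\eta)\log K}{Tp_k}\asymp\log^{-3}K .$$
We choose $(\theta_k,g_k)$ successively for $k=1,\dots,d$. At stage $k$, write $\varepsilon=\varepsilon_k$, and let $\Gamma=O(\varepsilon)$ be the total length of the earlier gaps. The candidates are indexed by integers $0\le i,i'\le\varepsilon^2n$:
$$\alpha=3^k+\frac in,\qquad\gamma=3^k\varepsilon+\frac{i'}n,\qquad g=\frac{\gamma}{2n-1/2},\qquad\theta=\alpha-2gn .$$
There are $K^{2-o(1)}$ candidates. Set $\beta=\Gamma-\gamma$. Gap $j$ of a candidate has length $g/\omega_j$. By the trapezoidal rule, its midpoint is
$$y_j=\Gamma+\theta\omega_j+g\Big(\sum_{l<j}\frac1{\omega_l}+\frac1{2\omega_j}\Big)=\alpha\omega_j+\beta+O(g/n).$$
Consecutive midpoints are $(1+o(1))\alpha/(2n\omega_j)$ apart, and $2gn/\alpha=(1+o(1))\varepsilon$. Thus, uniformly over candidates, the gaps lie in $I_k$ and fill $J_k$ with local density $(1+o(1))\varepsilon$, apart from end pieces of length $o(1)$. Later stages do not move them. On every gap, the quadratic $H(y)=n(y-\beta)^2/\alpha^2$ is within $\varepsilon$ of an integer.

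*Step 3: distinct candidates overlap little.* Let $\psi$ be the difference of the quadratics $H$ of two distinct candidates, and let $M=\sup_{I_k}|\psi'|$. Then $c_0\le M\le C\varepsilon^2n$ for a constant $c_0>0$. For the lower bound, if the two values of $\alpha$ differ, then $\psi'$ has slope bounded away from zero. If they agree, then $|\psi'|\ge2/\alpha^2$.

Since $\psi'$ is affine, the set $\{y\in I_k:|\psi'|\le M\sqrt\varepsilon\}$ has length $O(\sqrt\varepsilon)$. The rest of $I_k$ consists of at most two intervals. On each, $\psi$ is monotone and approaches $O(M)$ integers, staying within $3\varepsilon$ of each for a length at most $6\sqrt\varepsilon/M$. Hence
$$\big|\{y\in I_k:\operatorname{dist}(\psi(y),\mathbb Z)\le3\varepsilon\}\big|\le C\sqrt\varepsilon .$$

Surround the midpoints $y_j$ of the first candidate by disjoint intervals of length $c_1/n$, for a small constant $c_1$. If gap $j$ meets a gap of the second candidate, then $\psi$ is within $2\varepsilon$ of an integer at a common point. It is then within $3\varepsilon$ of that integer on the whole surrounding interval. At most $Cn\sqrt\varepsilon$ indices $j$ can have this property. The two unions of gaps therefore intersect in length $O(\varepsilon^{3/2})$.

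*Step 4: a good candidate exists.* Condition on which dates have $|Z_b|$ in each $I_l$, and on the values in $I_1,\dots,I_{k-1}$. These determine the earlier choices. With probability tending to one, there are $(1+o(1))Tq_k$ values in $I_k$. They are conditionally independent with a common bounded density. Each falls in the gaps of a given candidate with probability $(1+o(1))\varepsilon p_k/q_k$.

Call a candidate good if its gaps miss all these values. This has probability $K^{-2+\eta+o(1)}$, so the expected number of good candidates is $K^{\eta+o(1)}\to\infty$. By step 3, the probability that two distinct candidates are both good is at most
$$(1+C\varepsilon^{3/2})^T=1+o(1)$$
times the product of their probabilities. Chebyshev's inequality gives a good candidate with probability tending to one, and we take the first. All $d$ stages thus succeed with probability tending to one.

*Step 5: the gain.* The difference $|Z_b|-z_b$ is the total length of the gaps below $|Z_b|$. Uniformly in $b$, it equals $\sum_k\varepsilon_kf_k(|Z_b|)+o(\varepsilon_1)$, where $f_k(y)$ is the length of $[0,y]\cap J_k$. Integration by parts gives $E[|Z_1|f_k(|Z_1|)]=p_k$. By the law of large numbers,
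$$G(w)=\sum_b(Z_b^2-z_b^2)=(2+o_P(1))\,T\sum_k\varepsilon_kp_k=(4-2\eta+o_P(1))\,d\log K .$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### A.6. Proof of corollary 2.4

We have $\|Y-Rw\|^2-\|\nu\|^2-\|Rw-\mu\|^2=-2\nu'(Rw-\mu)$. By theorem 2.2(b), for a suitable $C_0$, the absolute value of this quantity is at most
$$\varepsilon\|Rw-\mu\|^2+A\sigma^2(\ell\,m(w)+t)$$
for all clones at once. Apply the lower bound to $\hat w$, then the minimality of $\hat w$, then the upper bound to $w\in\mathcal C$. ∎

### A.7. Proof of theorem 3.1

Rescale so that $\tau s=1$, and identify $\mathcal R$ with $\mathbb R^{K-1}$. Then $Y=\tau R\xi$ has covariance at least $I$. We may therefore write $Y=\mu+Z$, with $Z$ standard Gaussian and independent of $\mu$. With probability at least $1-C/K$, both $\|\xi\|^2$ and $\|Z\|^2$ lie between $K-C\sqrt{K\log K}$ and $4K$. The case $m=1$ follows from $\|Y\|\ge\|\xi\|$.

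Let $m=d+1\ge2$ and $v=(w-\mathbf 1/K)/\tau$. We need only consider clones whose residual $r=\tau R(\xi-v)$ satisfies $\|r\|\le\|Z\|$. For these,
$$\|Rw-\mu\|\le4\sqrt K,\qquad\|v\|\le\|\xi\|+\|r\|\le4\sqrt K.$$
Let $X_\pi$ be the set of returns of portfolios with ordered groups $\pi$ that satisfy these two bounds. Given $\mu$, it is deterministic. We cover two orthogonal components separately.

Let $\Pi_1$ project onto the top $S$ left singular vectors of $R$. The set $\Pi_1X_\pi$ is covered by $(17K^{3/2})^S$ open balls of radius $\delta_d/2$.

For the other component, $(I-\Pi_1)\tau R$ has operator norm $\kappa$. Round $v$ towards zero to multiples of $\eta=\delta_d/(2\kappa\sqrt K)$. This moves that component by at most $\delta_d/2$. The rounded levels are $\eta j_1\ge\dots\ge\eta j_m$, with integers satisfying
$$\sum_k|j_k|\le\sqrt m\,\|v\|/\eta\le12\kappa K^2.$$
The integers $j_k+m-k$ are strictly decreasing and have $\ell_1$-norm at most $13\kappa K^2$. By volume comparison, the $\ell_1$-ball of radius $Q$ in $\mathbb R^m$ contains at most $(2Q+m)^m/m!$ integer points. At most a fraction $1/m!$ of them are strictly decreasing. Lemma A.2 therefore applies with
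$$N\le(17K^{3/2})^S\,(C\kappa K^2/m^2)^m .$$

Take $a=\mu$ and condition on $\mu$. Outside an event of probability $K^{-2}$, all the clones under consideration satisfy
$$\|Z\|^2-\|r\|^2\le2\log\{eK^2N(13K/d)^d\}\le C\Big[(S+1)\log K+m\log\frac{e\kappa K}m\Big].$$
A union bound over $m$ completes the proof. ∎

### A.8. Proof of theorem 3.2

Label the assets so that $\xi_1>\dots>\xi_K$. Write
$$w=\mathbf 1/K+\tau v,\qquad\zeta_n=\xi_n-\xi_{n+1},\qquad h_n=\xi_1+\dots+\xi_n\ge0.$$
Here $u=\tau s^2(\xi-v)$, and the ratio in the theorem is $\|\xi-v\|^2/\|\xi\|^2$. Condition (2) says exactly that
$$g_n:=v_n-v_{n+1}\in[0,\zeta_n)\quad\text{for all }n<K .$$
This is a finite-sample form of the monotone 1-Lipschitz description of Hu and Lu (2022). Any such zero-sum $v$ has $v_K\ge\xi_K$. Since $w^0>0$ with probability tending to one, all these portfolios are then long-only, and hence are clones. The number of groups is one plus the number of positive $g_n$. Summation by parts gives
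$$\xi'v=\sum_ng_nh_n,\qquad\|\xi\|^2=\sum_n\zeta_nh_n=K(1+o_P(1)).$$

Fix $0<\eta<1/2$ and call $n$ central if $\eta K\le n\le(1-\eta)K$. Represent uniform order statistics by normalized sums of independent standard exponentials $E_n$. With $z_n=\Phi^{-1}(1-n/K)$, we get, uniformly over central $n$,
$$\zeta_n=(1+o_P(1))\frac{E_n}{K\varphi(z_n)},\qquad h_n=(1+o_P(1))K\varphi(z_n).\tag{A5}$$
Thus $\zeta_nh_n=(1+o_P(1))E_n$. The central terms of $\sum_n\zeta_nh_n$ total $(1-2\eta+o_P(1))K$, so the others total $(2\eta+o_P(1))K$. Put
$$\theta=\log(1/p),\qquad f=E[E_11\{E_1>\theta\}]=p(1+\theta).$$

*Lower bound.* For every clone with at most $m$ groups,
$$\xi'v\le m\theta+\sum_n(\zeta_nh_n-\theta)_+\le K(p\theta+p+2\eta+o_P(1)).$$
The Cauchy–Schwarz inequality gives $\|\xi-v\|/\|\xi\|\ge1-f-2\eta-o_P(1)$.

*Upper bound.* Take $g_n=(1-1/K)\zeta_n$ for central $n$ with $E_n>\theta$, and $g_n=0$ otherwise. The number of groups is $((1-2\eta)p+o_P(1))K$, which is at most $m$ with probability tending to one. By (A5) and the law of large numbers,
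$$v_n-v_{n'}=f\cdot(\xi_n-\xi_{n'})+o_P(1)$$
uniformly over central $n,n'$. Outside the central range, $v$ is constant on each side. Since $v$ sums to zero, $v_n=f\,\chi(\xi_n)+o_P(1)$ uniformly in $n$, where $\chi$ truncates at $\pm\Phi^{-1}(1-\eta)$. The ratio therefore converges to $E(X-f\chi(X))^2$, with $X\sim N(0,1)$.

As $\eta\to0$, both bounds on the ratio tend to $(1-f)^2=(1-p+p\log p)^2$. ∎
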